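# Sparse-BSOS versus BSOS: when a dense certificate can be made sparse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider polynomial optimization under linear constraints whose sparsity pattern has the running intersection property. We show that every sparse polynomial with a dense Krivine–Stengle certificate is a sum of nonnegative block polynomials if and only if adjacent blocks project face to face onto a common product of simplices. When the facets of each block are transversal, this condition also decides whether finite convergence passes from the dense LP hierarchy to the sparse one. If the blocks are standard simplices, the two hierarchies agree at every level. On boxes, sparsity multiplies the level by at most the block size, and this factor is essentially sharp. With a sum of squares term, finite convergence can be lost as soon as two blocks overlap.

## 1 Introduction

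Let $I_1,\dots,I_p$ be blocks of variables, let $K_\ell\subset\mathbb R^{I_\ell}$ be polytopes, and let $f$ be *sparse*, that is, a sum of polynomials each depending on one block. We study
$$f^*:=\min\{f(x):x\in K\},\qquad K:=\{x\in\mathbb R^n: x_{I_\ell}\in K_\ell,\ \ell=1,\dots,p\}.\tag{P}$$

The BSOS hierarchy of Lasserre, Toh and Yang [11] certifies $f\ge t$ by one sum of squares (SOS) of degree $2k$, plus a nonnegative combination of products of at most $d$ constraints. The Sparse-BSOS hierarchy of Weisser, Lasserre and Toh [18] keeps only the squares and products that stay within a block. Write $\rho^k_d$ for the dense bound and $q^k_d$ for the sparse one, so that $q_d^k\le\rho_d^k\le f^*$. For $k=0$ both are values of linear programs, based on the certificates of Krivine, Stengle and Handelman.

### Motivation

Both hierarchies converge to $f^*$, but this does not compare them at finite levels. In the experiments of [18], the sparse hierarchy was exact whenever the dense one was, and at the same level. This suggests the following question.

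> For which feasible sets can *every* dense certificate of a sparse polynomial be made sparse, and by how much must the level grow?

Some condition is needed. Take the blocks $\{|y|\le z\le1\}$ and $\{|y|\le1,\ |z'|\le 1\}$. Then
$$z+yz'=\tfrac12(z+y)(1+z')+\tfrac12(z-y)(1-z')$$
is a dense certificate of level 2. A sparse certificate would give a polynomial $M(y)$ with $z+M\ge0$ on the first block and $yz'-M\ge0$ on the second. This forces $M=-|y|$.

### Contribution

We introduce a geometric condition (G): any two adjacent blocks project onto the same polytope in their common variables, both projections map faces onto faces, and that polytope is a product of simplices.

- Condition (G) holds if and only if every sparse polynomial with a dense LP certificate is a sum of block polynomials nonnegative on the $K_\ell$. The summands then have certificates with explicit degrees and denominators (Theorem 1).
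- For $k=0$, condition (G) is necessary for finite convergence to pass from the dense hierarchy to the sparse one. It is sufficient when the facets of each block are transversal (Theorem 2). This hypothesis cannot be dropped (§4.2).
- On the overlapping simplices used as test sets in [18], $q^0_d=\rho^0_d$ for all $f$ and $d$. On a box, $q^0_{n^*d}\ge\rho^0_d$, where $n^*=\max_\ell|I_\ell|$ (Corollary 1). For infinitely many $n^*$, no factor below $n^*-1$ is possible (Theorem 3).
- For $k\ge1$, whenever two blocks overlap, there is a quadratic $f$ for which BSOS is exact at level 2 and Sparse-BSOS is never exact. On a box in three variables this happens, for each $k$, on an open set of quadratics (Theorem 4).

**Earlier work.** The sparse Positivstellensätze of [5, 10, 18] require strict positivity. The degree bounds of [9] for sparse SOS certificates, and of [19] for dense Krivine–Stengle certificates, grow as the positivity margin shrinks. Theorem 1 needs no margin. In this respect it resembles the chordal decomposition of positive semidefinite matrices [1] and the exact formulations of 0/1 problems of bounded treewidth [2].

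For the standard SOS hierarchy, Nie, Qu, Tang and Zhang [13] characterize sparse tightness for a given objective by the existence of a suitable decomposition. Examples where the sparse relaxation is weaker than the dense one appear in [12, Example 3.5] and [13, Example 6.7]. Several of our counterexamples share their mechanism, which is to force a non-polynomial function of the common variables.

Products of simplices already occur in a theorem of Handelman [6]: they are the polytopes whose ordered polynomial ring has the Riesz interpolation property. The last step in our proof of necessity is a weighted variant of one direction of that theorem. For sufficiency we combine dynamic programming with polar forms [15] and Wachspress coordinates [8, 16, 17].

## 2 Preliminaries

### 2.1 Notation and definitions

Let $\mathbb R[x;I]$ be the ring of polynomials in $x_I=(x_i)_{i\in I}$, and let $\pi_I$ be the projection onto these variables. Let $\Sigma[x;I]_k$ be the cone of SOS of degree at most $2k$ in this ring. We omit $I$ when it contains all variables.

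For a full-dimensional polytope $P$, let $H_d(P)$ be the convex cone generated by products of at most $d$ affine functions nonnegative on $P$. Put $H(P)=\bigcup_dH_d(P)$. By Farkas' lemma, the factors may be taken from any linear description of $P$. In particular they may be taken among the *facet forms*, which are nonnegative affine functions defining the facets, one for each facet. Hence
$$\rho_d^k=\sup\{t: f-t\in\Sigma[x]_k+H_d(K)\},$$
$$q_d^k=\sup\Big\{t: f-t\in\sum_{\ell=1}^p\big(\Sigma[x;I_\ell]_k+H_d(K_\ell)\big)\Big\}.$$
As in the linearly constrained experiments of [18], no redundant ball constraint is added.

A polynomial $f$ of degree at most $d$ has a unique *polar form* $\hat f(x^1,\dots,x^d)$. It is symmetric, affine in each argument, and satisfies $\hat f(x,\dots,x)=f(x)$. For affine $g_1,\dots,g_d$, the polar form of $g_1\cdots g_d$ is the symmetrization of $g_1(x^1)\cdots g_d(x^d)$. Therefore
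$$f\in H_d(P)\quad\Longrightarrow\quad\hat f\ge0\ \text{ on }P^d.\tag{1}$$

### 2.2 A sparsity pattern

The following assumption is in force throughout.

**Assumption 1.** The blocks cover $\{1,\dots,n\}$, none contains another, and $K$ has nonempty interior. For each $\ell\ge2$ there is $s(\ell)<\ell$ with
$$S_\ell:=I_\ell\cap(I_1\cup\dots\cup I_{\ell-1})\subseteq I_{s(\ell)}\qquad\text{(running intersection property).}$$

The suprema defining $\rho^k_d$ and $q_d^k$ are attained when finite. Indeed, all summands lie between $0$ and $f-t$ on $K$, so they stay in bounded subsets of closed finite-dimensional cones.

We say that $f$ *splits* if $f=\sum_\ell f^\ell$ with $f^\ell\in\mathbb R[x;I_\ell]$ nonnegative on $K_\ell$. If $q^k_d=f^*$ for some $d$ and $k$, then $f-f^*$ splits.

**Condition (G).** For every $\ell\ge2$:

- **(G1)** $\pi_{S_\ell}(K_\ell)=\pi_{S_\ell}(K_{s(\ell)})=:Q_\ell$.
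- **(G2)** Both projections are *face to face*: the image of every face is a face of $Q_\ell$.
- **(G3)** $Q_\ell$ is affinely isomorphic to a product of simplices (a point if $S_\ell=\emptyset$).

Condition (G) holds when the $K_\ell$ are the projections of a box. It also holds for the simplices
$$K_\ell=\Big\{x_{I_\ell}\ge0:\ \sum_{i\in I_\ell}x_i\le1\Big\}.\tag{2}$$

**Cutting an edge.** The pairs $\{\ell,s(\ell)\}$ are the edges of a tree. Deleting such an edge leaves two sides whose common variables are those of its *separator* $S_\ell$.

For an edge $\{\ell,\ell'\}$ with separator $S$, put $P=\pi_{I_\ell}(K)$, $P'=\pi_{I_{\ell'}}(K)$ and $Q=\pi_S(K)$. We write their points as $(y,z)$, $(y,z')$ and $y$. Both $z$ and $z'$ have at least one coordinate.

Suppose that $f=a(y,z)+a'(y,z')$ splits, and let $F,F'$ be the sums of the $f^j$ over the two sides. Then $M:=F-a=a'-F'$ depends only on $y$, and
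$$a+M\ge0\ \text{ on }P,\qquad a'-M\ge0\ \text{ on }P'.\tag{3}$$
In particular, $M(y)=-a(y,z)$ whenever $(y,z)\in P$, $(y,z')\in P'$ and $f(y,z,z')=0$.

### 2.3 Preliminary results

We first recall two Positivstellensätze, specialized to polytopes.

**Lemma 1** ([6]; [18, Theorem 1]). *A polynomial strictly positive on a full-dimensional polytope $P$ lies in $H(P)$. A sparse polynomial strictly positive on $K$ lies in $\sum_\ell H(K_\ell)$.*

**Lemma 2.** *Let $P$ be a full-dimensional polytope with image $Q$ under $(y,z)\mapsto y$. This projection is face to face if and only if $\varphi_\xi(y):=\max\{\xi\cdot z:(y,z)\in P\}$ is affine on $Q$ for every $\xi$.*

*Proof.* The face of $P$ maximizing $\eta\cdot y+\xi\cdot z$ projects onto the set of maximizers of $\eta\cdot y+\varphi_\xi(y)$ on $Q$. If $\varphi_\xi$ is affine, this set is a face.

Conversely, $\varphi_\xi$ is concave, so we can choose $\eta$ such that this set contains an interior point of $Q$. If it is a face, it equals $Q$, and $\varphi_\xi$ is affine. ∎

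Let $P\subset\mathbb R^n$ be a full-dimensional polytope with facet forms $g_1,\dots,g_m$ and support function $\psi_P(\xi)=\max_{x\in P}\xi\cdot x$. Put $r(P)=m-n$. For a vertex $v$ with outer normal cone $N_v$, and for $x\in\operatorname{int}P$, define
$$W_v(x)=\int_{N_v}e^{\xi\cdot x-\psi_P(\xi)}\,d\xi,\qquad w_v=g_1\cdots g_m\,W_v,\qquad A_P=\sum_vw_v,\qquad\lambda^P_v=\frac{w_v}{A_P}.$$
The $\lambda_v^P$ are the *Wachspress coordinates* of $P$, and $A_P$ is its *adjoint*. If $P$ is a point, we put $\lambda^P=1$. Parts (i) and (ii) of the next lemma are classical. Part (iii) is what allows us to glue blocks.

**Lemma 3.**

(i) *$w_v\in H_{r(P)}(P)$, and $\sum_v\lambda_v^P(x)\,v=x$.*

(ii) *If $P$ is a product of $r$ simplices, then $r(P)=r$ and $A_P$ is constant. If $P$ is simple, then $A_P>0$ on $P$.*

(iii) *If the projection $\pi:P\to Q$, $(y,z)\mapsto y$, is face to face, then for every vertex $u$ of $Q$,*
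$$\sum_{v:\ \pi(v)=u}\lambda^P_v(y,z)=\lambda^Q_u(y).$$

*Proof.* (i) Triangulate $N_v$ using its extreme rays, which are spanned by the $-\nabla g_j$ with $g_j(v)=0$. The simplicial cone with index set $B$ contributes $|\det(\nabla g_j)_{j\in B}|\big/\prod_{j\in B}g_j(x)$ to $W_v(x)$. This proves the first claim.

The function $\xi\mapsto e^{\xi\cdot x-\psi_P(\xi)}$ is locally Lipschitz, and both it and its gradient decay exponentially. So the gradient integrates to zero, which gives $\sum_vW_v(x)(x-v)=0$.

(ii) If $P$ is simple, then $w_v=c_v\prod_{g_j(v)>0}g_j$ with $c_v>0$. This is positive at $x$ when $v$ belongs to the smallest face containing $x$.

For a product of simplices, scale the facet forms of each factor to have sum one. Their gradients then sum to zero, so all $c_v$ equal the same constant $c$. Vertices correspond to choices of one nonvanishing form per factor. Hence $A_P=c$.

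(iii) By Lemma 2, $\varphi_\xi(y)=\alpha(\xi)+\beta(\xi)\cdot y$. Put $\eta'=\eta+\beta(\xi)$. Then $\psi_P(\eta,\xi)=\alpha(\xi)+\psi_Q(\eta')$, and so
$$\eta\cdot y+\xi\cdot z-\psi_P(\eta,\xi)=\big(\xi\cdot z-\varphi_\xi(y)\big)+\big(\eta'\cdot y-\psi_Q(\eta')\big).$$
The maximizers of $(\eta,\xi)$ on $P$ project onto those of $\eta'$ on $Q$. Thus $\bigcup_{\pi(v)=u}N_v$ agrees with $\{\eta'\in N_u\}$ up to a null set. Integrating first in $\eta$ gives
$$\sum_{\pi(v)=u}W_v(y,z)=W_u(y)\int e^{\xi\cdot z-\varphi_\xi(y)}\,d\xi .$$
The last factor does not depend on $u$, so it cancels on normalizing. ∎

**Lemma 4.** *Let $Q\subset\mathbb R^s$ be a full-dimensional polytope such that $\operatorname{aff}F\cap\operatorname{aff}F'=\operatorname{aff}(F\cap F')$ for all faces $F,F'$, where $\operatorname{aff}\emptyset=\emptyset$. Then $Q$ is affinely isomorphic to a product of simplices.*

*Proof.* By induction, every intersection $Z$ of facet hyperplanes equals $\operatorname{aff}(Q\cap Z)$.

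Fix a vertex, and take as coordinates $y_1,\dots,y_s$ independent facet forms that vanish there. Each coordinate axis then contains an edge of $Q$, which after scaling is $[0,e_i]$. So $Q$ agrees with the orthant near $0$. As the vertex was arbitrary, $Q$ is simple.

Each remaining facet has a form $1-\sum_ia_iy_i$. If $a_i\ne0$, its hyperplane meets the $i$th axis in one point. This point must be a vertex, so $a_i=1$. Since $e_i$ lies on exactly $s$ facets, exactly one remaining facet has $a_i=1$. Hence $Q=\{y\ge0:\sum_{i\in B}y_i\le1\text{ for }B\in\mathcal B\}$ for a partition $\mathcal B$ of $\{1,\dots,s\}$. ∎

Call $P\subset\mathbb R^n$ *transversal* if any facet forms with a common zero in $\mathbb R^n$ have linearly independent gradients. Products of simplices, polygons, and polytopes with generic facets are transversal. Every transversal polytope is simple.

**Lemma 5.** *Let $P$ be transversal, and let $A,f$ be polynomials with $A>0$ on $P$ and $Af\in H(P)$. Then $f\in H(P)$.*

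*Proof.* Assume $f\neq0$. Write $h:=Af=\sum_{\alpha\in E}c_\alpha g^\alpha$ in the facet forms, with all $c_\alpha>0$, and let $N$ exceed all the exponents. For $\zeta\in\mathbb C^n$ put
$$T(\zeta)=\{j:g_j(\zeta)=0\},\qquad u_\zeta=\prod_{j\notin T(\zeta)}g_j^N.$$
Call a product $g^\gamma$ *dominated* if for every vertex $v$ there is $\alpha\in E$ with $\alpha_j\le\gamma_j$ for all $j\in T(v)$. Let $J$ be the ideal generated by the dominated products.

We first show that $f\in J$. Fix $\zeta$ and put $T=T(\zeta)$. The forms $g_j$, $j\in T$, vanish at $\operatorname{Re}\zeta$, so they are part of an affine coordinate system $(g_T,y)$.

For a vertex $v$, let $\mathfrak a_v$ be the monomial ideal generated by the $\prod_{j\in T\cap T(v)}g_j^{\alpha_j}$, $\alpha\in E$. Its associated primes are generated by forms that vanish at $v$, so none of them contains $A$. Since $Af\in\mathfrak a_v$, we get $f\in\mathfrak a_v$.

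This holds for all $v$. Hence $u_\zeta g_T^\gamma$ is dominated for every monomial $g_T^\gamma y^\delta$ of $f$, and $u_\zeta f\in J$. The $u_\zeta$ have no common complex zero, so by the Nullstellensatz they generate the unit ideal. Thus $f\in J$.

Now write $a\preceq b$ for $b-a\in H(P)$, and let $C$ denote various positive constants. By Lemma 1, every polynomial $a$ satisfies $-C\preceq a\preceq C$. The sum of the $u_v$ over all vertices is positive on $P$, so also $1\preceq C\sum_vu_v$.

If $g^\gamma$ is dominated, each $g^\gamma u_v$ is a multiple of some $g^\alpha$ with $\alpha\in E$. Therefore $g^\gamma u_v\preceq Ch$, and summing over $v$ gives $g^\gamma\preceq Ch$. Since $f\in J$, it follows that $f+Ch\in H(P)$ for some $C$.

Finally, we may assume $0<A<1$ on $P$, so that $1-A\in H(P)$. With $B_\nu=\sum_{i=0}^{\nu-1}(1-A)^i$ we have
$$f=\big(B_\nu-C(1-A)^\nu\big)\,h+(1-A)^\nu(f+Ch).$$
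For large $\nu$ the coefficient of $h$ is positive on $P$, and Lemma 1 gives $f\in H(P)$. ∎

*Remark.* This property is called order unit cancellation in [7], where it is stated for all polytopes. We do not rely on that statement, because the following example appears to conflict with it.

Let $R$ be a regular pentagon inscribed in the unit circle, $P=\{(t,x):1\le t\le2,\ x\in tR\}$, and $f=t^2-|x|^2$. Homogenizing the identity $1-|y|^2=\frac12\sum_{u,v}\lambda^R_u\lambda^R_v|u-v|^2$ gives $(t^3A_R(x/t))^2f\in H(P)$. But $f$ vanishes on the five lateral edges. Each product in a certificate of $f$ would therefore contain three lateral facet forms, and $f$ would vanish to order three at the origin.

## 3 Main result

### 3.1 Splitting a dense certificate

Write $A_\ell=A_{K_\ell}$ and $r_\ell=r(K_\ell)$.

**Theorem 1.** *The following are equivalent.*

(a) *Every sparse polynomial in $H(K)$ splits.*

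(b) *Condition (G) holds.*

(c) *For every $d\ge1$, every sparse $f\in H_d(K)$ can be written as $f=\sum_\ell f^\ell$ with $f^\ell\in\mathbb R[x;I_\ell]$ and*
$$A_\ell^{\,d}\,f^\ell\in H_{r_\ell d}(K_\ell),\qquad\ell=1,\dots,p.$$

*Proof.* **(c) ⇒ (a).** This holds because $A_\ell>0$ on $\operatorname{int}K_\ell$.

**(b) ⇒ (c).** Grouping monomials, write $f=\sum_\ell f_\ell$ with $f_\ell\in\mathbb R[x;I_\ell]$ of degree at most $d$. Let $V_\ell$ and $U_\ell$ be the vertex sets of $K_\ell$ and $Q_\ell$. By (G1) and (G2), $\pi_{S_\ell}$ maps both $V_\ell$ and $V_{s(\ell)}$ onto $U_\ell$. Projections act entrywise on $d$-tuples.

We first split the polar form on tuples of vertices. For $\ell=p,\dots,2$ define $\mu_\ell:U_\ell^d\to\mathbb R$ by
$$\mu_\ell(\mathbf u)=\min\Big\{\hat f_\ell(\mathbf v)+\sum_{j:\,s(j)=\ell}\mu_j(\pi_{S_j}\mathbf v)\ :\ \mathbf v\in V_\ell^d,\ \pi_{S_\ell}\mathbf v=\mathbf u\Big\}.$$
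Put $S_1=\emptyset$ and $\mu_1=0$. For $\mathbf v\in V_\ell^d$ let
$$c_\ell(\mathbf v)=\hat f_\ell(\mathbf v)+\sum_{j:\,s(j)=\ell}\mu_j(\pi_{S_j}\mathbf v)-\mu_\ell(\pi_{S_\ell}\mathbf v).$$
By construction $c_\ell\ge0$ for $\ell\ge2$.

To see that $c_1\ge0$, fix $\mathbf v_1\in V_1^d$. For $\ell=2,\dots,p$ choose a minimizer $\mathbf v_\ell$ in the definition of $\mu_\ell(\pi_{S_\ell}\mathbf v_{s(\ell)})$, so that $c_\ell(\mathbf v_\ell)=0$. By the running intersection property, the $\mathbf v_\ell$ are the projections of a single tuple $\mathbf x\in K^d$. By (1),
$$c_1(\mathbf v_1)=\sum_\ell c_\ell(\mathbf v_\ell)=\hat f(\mathbf x)\ge0 .$$

We now return to polynomials. Put $M_1=0$ and, for $\ell\ge2$,
$$M_\ell=\sum_{\mathbf u\in U_\ell^d}\mu_\ell(\mathbf u)\prod_{i=1}^d\lambda^{Q_\ell}_{u^i}.$$
By (G3) and Lemma 3(ii), $M_\ell$ is a polynomial in $x_{S_\ell}$. Hence the polynomials
$$f^\ell:=f_\ell+\sum_{j:\,s(j)=\ell}M_j-M_\ell$$
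belong to $\mathbb R[x;I_\ell]$ and have sum $f$. On $\operatorname{int}K_\ell$ we have
$$f^\ell=\sum_{\mathbf v\in V_\ell^d}c_\ell(\mathbf v)\prod_{i=1}^d\lambda^{K_\ell}_{v^i}.$$
Indeed, the term $\hat f_\ell$ of $c_\ell$ contributes $f_\ell$, by multi-affinity and Lemma 3(i). Each term $\mu_j$ contributes $M_j$, by Lemma 3(iii). Multiplying by $A_\ell^d$ gives
$$A_\ell^df^\ell=\sum_{\mathbf v\in V_\ell^d}c_\ell(\mathbf v)\prod_{i=1}^dw_{v^i}\in H_{r_\ell d}(K_\ell).$$

**(a) ⇒ (b).** We prove the three parts of (G) in turn.

*Step 1: (G1).* It suffices to show that $P=\pi_{I_\ell}(K)$ equals $K_\ell$ for each $\ell$. Let $f$ be the product of the facet forms of $P$. It is sparse and lies in $H(K)$, so it splits.

Apply the argument for (3), with $a=f$ and $a'=0$, to each edge at $\ell$. It shows that the sum of the $f^j$ on the far side depends only on the separator variables. This sum lies between $0$ and $f$ on $P$, so it vanishes on $\partial P$. It is also constant in some coordinate direction of $\mathbb R^{I_\ell}$, so it is zero. Therefore $f=f^\ell\ge0$ on $K_\ell$.

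If $P\ne K_\ell$, some relative interior point of a facet of $P$ lies in $\operatorname{int}K_\ell$. The polynomial $f$ changes sign there, a contradiction.

From now on we fix an edge with nonempty separator and use the notation $P,P',Q$ of §2.2.

*Step 2: (G2).* By symmetry it suffices to treat $P$. Suppose that some function $\varphi_\xi$ of Lemma 2 is not affine. It is concave and piecewise affine. So there are distinct affine functions $\varphi_1,\varphi_2\ge\varphi_\xi$ on $Q$, with $\varphi_i=\varphi_\xi$ on a nonempty open set $O_i\subset Q$.

The maxima of $z_1'$ and of $-z_1'$ over the fibres of $P'$ are also concave and piecewise affine. After shrinking $O_1$ and $O_2$, we obtain affine functions
$$v_1=\theta_1(y)-z'_1,\qquad v_2=\theta_2(y)+z'_1,$$
nonnegative on $P'$, such that $v_i$ has a zero in every fibre over $O_i$. Their sum $\omega(y)$ is not the zero polynomial, because $P'$ has interior. Consider
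$$f=(\varphi_1-\xi\cdot z)\,v_2+(\varphi_2-\xi\cdot z)\,v_1=-\omega\,\xi\cdot z+(\varphi_1v_2+\varphi_2v_1).$$
The first expression shows that $f\in H_2(K)$, and the second that $f$ is sparse.

For $y\in O_i$, choose $z$ and $z'$ in the fibres with $\xi\cdot z=\varphi_i(y)$ and $v_i=0$. Then $f=0$, so (3) with $a=-\omega\,\xi\cdot z$ gives $M=\omega\varphi_i$ on $O_i$. As $M$ is a polynomial, $\omega\varphi_1=\omega\varphi_2$, a contradiction.

*Step 3: (G3).* By Step 2, the maximum and minimum of $z_1$ over a fibre of $P$ are affine in $y$. So there are affine functions $u_0,u_1\ge0$ on $P$, each with a zero in every fibre, whose sum is a nonzero affine function $\omega(y)$. Choose $v_0,v_1,\omega'$ in the same way for $P'$, and put $\Omega=\omega\omega'$.

Let $a_0,a_1,b_0,b_1\in\mathbb R[y]$ satisfy $a_i-b_j\in H(Q)$ for all $i,j$. The polynomial
$$\sum_{i,j}u_iv_j(a_i-b_j)=\omega'(u_0a_0+u_1a_1)-\omega(v_0b_0+v_1b_1)$$
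is sparse and lies in $H(K)$. Evaluate (3) at the zeros of the $u_i$ and of the $v_j$. With $c=-M$, this gives
$$\Omega\,b_j\le c\le\Omega\,a_i\quad\text{on }Q,\qquad i,j\in\{0,1\}.\tag{4}$$

Suppose that (G3) fails. By Lemma 4 there are faces $F,F'$ of $Q$ and a point
$$\zeta\in(\operatorname{aff}F\cap\operatorname{aff}F')\setminus\operatorname{aff}(F\cap F').$$
Choose affine functions $e,e'\ge0$ on $Q$ whose zero sets in $Q$ are $F$ and $F'$. Choose an affine $g\ge0$ on $Q$ that vanishes on $F\cap F'$ and has $g(\zeta)\ne0$. One can take a suitable facet form, or $1$ if $F\cap F'=\emptyset$. After scaling $g$, we have $g\le e+e'$ at all vertices, and hence on $Q$.

Write $(e+e')^5=E+E'$ with
$$E=e^3(e^2+5ee'+10e'^2),\qquad E'=e'^3(e'^2+5ee'+10e^2).$$
Take $a_0=g^5$, $a_1=E$, $b_0=0$ and $b_1=g^5-E'$. The four differences $a_i-b_j$ are
$$g^5,\qquad E',\qquad E,\qquad(e+e'-g)\sum_{i=0}^4(e+e')^ig^{4-i}.$$
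All lie in $H(Q)$. So (4) gives a polynomial $c$ with
$$0\le c\le\Omega E,\qquad0\le\Omega g^5-c\le\Omega E'\qquad\text{on }Q.$$

For $y^0\in F$ we thus have $c(y)=O(|y-y^0|^3)$ on $Q$. Since $Q$ is convex with nonempty interior, all derivatives of $c$ of order at most two vanish at $y^0$. They therefore vanish on $\operatorname{aff}F$. The same holds for $\Omega g^5-c$ on $\operatorname{aff}F'$.

Hence $\Omega g^5$ vanishes to order at least three at $\zeta$. This is impossible, because $g(\zeta)\ne0$ and $\Omega$ is a nonzero polynomial of degree at most two. ∎

### 3.2 Finite convergence

**Theorem 2.**

(i) *If (G) fails, there is a sparse $f$ with $\rho^0_d=f^*$ for some $d$, and $q^k_D<f^*$ for all $D$ and $k$.*

(ii) *If (G) holds and all $K_\ell$ are transversal, then every sparse polynomial in $H(K)$ lies in $\sum_\ell H(K_\ell)$.*

*Thus, for transversal blocks and $k=0$, finite convergence of the dense hierarchy implies that of the sparse one for every sparse objective if and only if (G) holds.*

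*Proof.* (i) Theorem 1 gives a sparse $f\in H(K)$ that does not split. By Lemma 1, $f^*=0$. So $\rho_d^0=f^*$ for some $d$, while $f-f^*$ does not split.

(ii) By Lemma 3(ii), $A_\ell>0$ on $K_\ell$. Apply Lemma 5 to the polynomials $A_\ell^df^\ell$ of Theorem 1(c). For the last assertion, apply (ii) to $f-f^*$. ∎

The obstruction in (i) concerns only nonnegativity. It therefore also excludes exact sparse Putinar certificates, and it persists if redundant constraints are added to the blocks.

### 3.3 The cost in the relaxation level

**Corollary 1.** *Let (G) hold, and let each $K_\ell$ be a product of at most $r$ simplices. Then for every sparse $f$ and all $d\ge1$, $k\ge0$,*
$$q^0_d\le\rho^0_d\le q^k_{rd}.$$
*In particular $q^0_d=\rho^0_d$ for the blocks (2), and $\rho^0_d\le q^0_{n^*d}$ on a box.*

*Proof.* If $\rho^0_d$ is finite, apply Theorem 1(c) to $f-\rho_d^0$. By Lemma 3(ii), the $A_\ell$ are positive constants and $r_\ell\le r$. ∎

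For fixed $d$ and $n^*$, the dense program has order $n^d$ variables. The sparse program that dominates it has $O(n)$ variables. We now show that the factor $n^*$ is essentially optimal, even for convex quadratics.

**Theorem 3.** *Let $s\ge2$ be the order of a Hadamard matrix, for instance a power of two, and let $0<\delta\le1$. There are a pattern with $n^*=s+1$ and a sparse convex quadratic $f$ on $[-1,1]^{2s}$ such that $f^*=0$ and*
$$-\rho^0_d\le\frac{s(1+\delta)^2}{d-1}\quad(d\ge2),\qquad\liminf_{D\to\infty}\big(-D\,q^0_D\big)\ge s^2.$$
*Consequently, if $0<C<n^*-1$ and $\delta$ is small, then $q^0_{\lfloor Cd\rfloor}<\rho^0_d$ for all large $d$.*

*Proof.* Let $a_1,\dots,a_s\in\{\pm1\}^s$ be orthogonal. Take variables $y,z\in[-1,1]^s$, blocks $(y,z_j)$ for $j=1,\dots,s$, and
$$f=\frac1s\sum_{j=1}^s(a_j\cdot y-\delta z_j)^2=\sum_{i=1}^s\Big(y_i-\frac\delta s\sum_{j=1}^sa_{ji}z_j\Big)^2.$$

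*The dense bound.* At $(t_1,\dots,t_d)\in\{\pm1\}^d$, the polar form of $t^2$ equals
$$\frac{(\sum_i t_i)^2-d}{d(d-1)}\ge-\frac1{d-1}.$$
These values are the Bernstein coefficients of $t^2$, so $t^2+\frac1{d-1}\in H_d([-1,1])$. Each linear form in the second expression for $f$ is bounded by $1+\delta$ in absolute value on the box. Substituting these forms, divided by $1+\delta$, for $t$ gives the bound.

*The sparse bound.* Put $\varepsilon_D=-q^0_D$. We may pass to a subsequence along which $D\varepsilon_D$ tends to its lower limit $b$, and assume that $b$ is finite.

Write $f+\varepsilon_D=\sum_jh_j$ with $h_j\in H_D(K_j)$. Since $z_j$ occurs in only one block,
$$h_j=\tfrac1s(a_j\cdot y-\delta z_j)^2+M_j(y),\qquad\sum_jM_j=\varepsilon_D .$$
On the cube $B=[-\delta/s,\delta/s]^s$ we may take $z_j=a_j\cdot y/\delta$. This shows that every $M_j\ge0$ on $B$, and hence $0\le M_j\le\varepsilon_D$ there.

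Fix $0<\eta<1/2$. For $|t|\le1$, let $G_j(t)$ be the average over $y\in\eta B$ of
$$h_j\big(y+(1-\eta)\,t\,a_j,\ a_j\cdot y/\delta\big).$$
The argument is affine in $t$ and stays in $K_j$, so $G_j\in H_D([-1,1])$. For small $t$, the translated cube lies in $B$ and differs from $\eta B$ by a set of volume $O(|t|)$. With $c=s(1-\eta)^2$ we obtain
$$G_j(t)=G_j(0)+ct^2+O(\varepsilon_D|t|),\qquad\sum_jG_j(0)=\varepsilon_D,$$
where the implied constant does not depend on $D$. Passing to a further subsequence, $DG_j(0)\to b_j$ with $\sum_jb_j=b$.

Now $G_j$ is a nonnegative combination of the polynomials $(1+t)^i(1-t)^{D-i}$, and $1\pm\tanh\theta=e^{\pm\theta}/\cosh\theta$. Hence
$$\tau\mapsto D\,\cosh^D(\tau/\sqrt D)\;G_j\big(\tanh(\tau/\sqrt D)\big)$$
is the two-sided Laplace transform of a nonnegative measure. For each real $\tau$ it converges to
$$e^{\tau^2/2}(b_j+c\tau^2)=\frac1{\sqrt{2\pi}}\int_{\mathbb R}e^{\tau u}\,(b_j-c+cu^2)\,e^{-u^2/2}\,du .$$

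The transforms are bounded at every $\tau$. So a subsequence of the measures converges weakly, together with its transforms, to a nonnegative measure. By uniqueness of Laplace transforms, $b_j-c+cu^2\ge0$ for all $u$. Thus $b_j\ge c$, and $b\ge s^2(1-\eta)^2$. Letting $\eta\to0$ gives $b\ge s^2$.

For the last assertion, choose $\delta$ with $C(1+\delta)^2<s$. ∎

## 4 Limitations and examples

### 4.1 BSOS vs. Sparse-BSOS with a sum of squares term

For $k\ge1$, monomials that violate the sparsity pattern may cancel between the SOS and the products of constraints. No geometric condition on overlapping blocks compensates for this.

**Theorem 4.**

(i) *If two blocks overlap, there is a sparse quadratic $f$ with $\rho^1_2=f^*$ and $q^k_D<f^*$ for all $D$ and $k$.*

(ii) *Let $K=[0,1]\times[-1,1]\times[0,1]$, with blocks $\{1,2\}$ and $\{2,3\}$. For every $k$, there is a nonempty open set of sparse quadratics that have a unique minimizer and satisfy $\rho^1_2=f^*$ and $q^k_D<f^*$ for all $D$.*

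*Proof.* (i) Take an edge with nonempty separator. Choose $y^0\in\operatorname{int}Q$ near which the fibre maxima of $z_1$ on $P$ and of $z_1'$ on $P'$ are affine. Subtract $z_1$ and $z'_1$ from these affine functions. This gives affine functions $u\ge0$ on $P$ and $v\ge0$ on $P'$. For some $\eta>0$, both take all values in $[0,\eta]$ on every fibre near $y^0$.

Put $t=y_1-y_1^0$ and
$$f=(u-v-t)^2+2uv=(u^2-2ut)+(v+t)^2 .$$
Then $f$ is sparse and lies in $\Sigma[x]_1+H_2(K)$. For $y$ near $y^0$, it vanishes at $(u,v)=(t,0)$ if $t>0$, and at $(u,v)=(0,-t)$ if $t<0$. So $\rho^1_2=f^*=0$.

If $f$ split, (3) would give $M=t^2$ on one open set and $M=0$ on another. Hence $f$ does not split.

(ii) By the same argument, $f_0=(x_1-x_2-x_3)^2+2x_1x_3$ does not split. For a sparse quadratic $f$, let $\sigma$ be the homogeneous quadratic part of $f-2x_1x_3$. Let $\mathcal U$ be the open set of those $f$ for which:

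- $\sigma$ is positive definite;
- the minimizer $x^*$ of $f$ on the plane $x_3=0$ satisfies $0<x_1^*<1$ and $|x^*_2|<1$;
- $\alpha:=\partial_3f(x^*)-2x_1^*>0$.

The set $\mathcal U$ contains $f_0+\epsilon\big((x_2-\frac12)^2+x_3^2+x_3\big)$ for every $\epsilon>0$. For $f\in\mathcal U$, Taylor's formula gives
$$f-f(x^*)=\sigma(x-x^*)+\alpha x_3+2x_1x_3 .$$
So $x^*$ is the unique minimizer and $\rho^1_2=f^*$.

Suppose that $f\in\mathcal U$ and $q^k_D=f^*$. The term from $H_D(K_1)$ in the certificate vanishes at the interior point $(x_1^*,x_2^*)$ of $K_1$, so it is zero. Thus $f-f^*$ splits into two polynomials of degree at most $\max(2k,2)$, both lying between $0$ and $f-f^*$ on $K$.

If such $f$ accumulated at $f_0$, a limit of these decompositions would split $f_0$. So the intersection of $\mathcal U$ with a small open neighbourhood of $f_0$ is the required set. ∎

### 4.2 A non-transversal example

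We show that Theorem 2(ii) fails without transversality. The example is built from the Clauser–Horne inequality [3] and the Popescu–Rohrlich box [14].

The common variables range over the simplex
$$Q=\{(t_1,t_2,t_3,y_1,y_2):\ 0\le y_i\le t_i\ (i=1,2),\ t_3\ge0,\ t_1+t_2+t_3\le1\}.$$
The block $K_1$ adds variables $0\le x_i\le t_i$ for $i=1,2$. The block $K_2$ adds $0\le z\le t_3$. By Lemma 2, (G) holds.

Write $\bar x_i=t_i-x_i$, $\bar y_i=t_i-y_i$ and $\bar z=t_3-z$. Let
$$B=x_1t_2+t_1x_2-x_1x_2-x_1y_2-y_1x_2+y_1y_2,\qquad f=t_3B+t_1(y_2\bar z+\bar y_2z).$$
Then $f$ is sparse. It lies in $H_3(K)$, because
$$f=x_1\bar x_2\bar z+y_1\bar x_2z+\bar y_1x_2\bar z+\bar x_1x_2z+(\bar x_1+y_1)y_2\bar z+(x_1+\bar y_1)\bar y_2z .$$
This identity reflects the known link between Bell inequalities and joint distributions [4].

Suppose that $f\in H(K_1)+H(K_2)$, and write the certificate in facet forms. Apart from $1-t_1-t_2-t_3$, each facet form is linear in one of the groups $(t_1,x_1,y_1)$, $(t_2,x_2,y_2)$, $(t_3,z)$. Each term is bounded on $K$ by the cubic form $f$, so it has at least three linear factors.

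Take the component of degree one in each group. It expresses $f$ as a nonnegative combination of products of two kinds:

- $\ell_1\ell_2t_3$, with $\ell_i\in\{x_i,\bar x_i,y_i,\bar y_i\}$;
- $\ell_1\ell_2\ell_3$, with $\ell_i\in\{y_i,\bar y_i\}$ for $i=1,2$ and $\ell_3\in\{z,\bar z\}$.

Define a linear functional $L$ on their span as follows. Set $L(t_1t_2t_3)=1$ and $L(y_1y_2t_3)=0$. Give the value $\frac12$ to the other seven trilinear monomials containing $t_3$. For $\ell_1\in\{y_1,\bar y_1\}$, set $L(\ell_1y_2z)=L(\ell_1y_2t_3)$ and $L(\ell_1\bar y_2z)=0$.

Then $L$ takes the value $0$ or $\frac12$ on every product listed above. But $L\big(t_1(y_2\bar z+\bar y_2z)\big)=0$, so $L(f)=L(t_3B)=-\frac12$, a contradiction.

## 5 Conclusion

The running intersection property guarantees that Sparse-BSOS has the same limit as BSOS. Under linear constraints, condition (G) decides whether dense LP certificates can be split exactly. For standard simplices this costs nothing, and for boxes it costs a factor in the level essentially equal to the block size. So the agreement observed in [18] is a theorem for $k=0$ on the simplices (2), and it fails in general for $k\ge1$.

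Two points are left open. For non-transversal blocks, we have not determined when the denominators in Theorem 1(c) can be removed. For boxes, Theorem 3 and Corollary 1 leave the optimal factor between $n^*-1$ and $n^*$ when $n^*-1$ is a Hadamard order.

## References

[1] J. Agler, J. W. Helton, S. McCullough, L. Rodman. Positive semidefinite matrices with a given sparsity pattern. *Linear Algebra Appl.* 107 (1988).

[2] D. Bienstock, G. Muñoz. LP formulations for polynomial optimization problems. *SIAM J. Optim.* 28 (2018).

[3] J. F. Clauser, M. A. Horne. Experimental consequences of objective local theories. *Phys. Rev. D* 10 (1974).

[4] A. Fine. Hidden variables, joint probability, and the Bell inequalities. *Phys. Rev. Lett.* 48 (1982).

[5] D. Grimm, T. Netzer, M. Schweighofer. A note on the representation of positive polynomials with structured sparsity. *Arch. Math.* 89 (2007).

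[6] D. Handelman. Representing polynomials by positive linear functions on compact convex polyhedra. *Pacific J. Math.* 132 (1988).

[7] D. Handelman. In praise of order units. arXiv:1009.5738.

[8] K. Kohn, K. Ranestad. Projective geometry of Wachspress coordinates. arXiv:1904.02123.

[9] M. Korda, V. Magron, R. Ríos-Zertuche. Convergence rates for sums-of-squares hierarchies with correlative sparsity. *Math. Program.* (2025).

[10] J. B. Lasserre. Convergent SDP-relaxations in polynomial optimization with sparsity. *SIAM J. Optim.* 17 (2006).

[11] J. B. Lasserre, K.-C. Toh, S. Yang. A bounded degree SOS hierarchy for polynomial optimization. arXiv:1501.06126.

[12] J. Nie, J. Demmel. Sparse SOS relaxations for minimizing functions that are summations of small polynomials. arXiv:math/0606476.

[13] J. Nie, Z. Qu, X. Tang, L. Zhang. A characterization for tightness of the sparse Moment-SOS hierarchy. arXiv:2406.06882.

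[14] S. Popescu, D. Rohrlich. Quantum nonlocality as an axiom. *Found. Phys.* 24 (1994).

[15] L. Ramshaw. Blossoms are polar forms. *Comput. Aided Geom. Design* 6 (1989).

[16] E. L. Wachspress. *A Rational Finite Element Basis.* Academic Press, 1975.

[17] J. Warren. Barycentric coordinates for convex polytopes. *Adv. Comput. Math.* 6 (1996).

[18] T. Weisser, J. B. Lasserre, K.-C. Toh. Sparse-BSOS: a bounded degree SOS hierarchy for large scale polynomial optimization with sparsity. arXiv:1607.01151.

[19] O. Heijmans-Kuryatnikova, J. C. Vera, L. F. Zuluaga. Degree bounds for Positivstellensätze of general semialgebraic sets. arXiv:2605.15821.
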